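\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\Targ}{\mathcal{T}}
\newcommand{\Rules}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{assumption}{\textit{Assumption}}[section]
\newtheorem{remark}{\textit{Remark}}[section]
\newtheorem{myalgorithm}{\textit{Algorithm}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{theorem}{\textit{Theorem}}[section]
\newtheorem{lemma}{\textit{Lemma}}[section]

\title{Optimal error control for peptide-spectrum matches when the database is a sample from a repertoire of similar peptides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanobody peptides are identified by matching tandem mass spectra to a database obtained by sequencing part of an animal's immune repertoire. The peptides that sequencing misses are close relatives of those it finds, so their spectra can match the wrong peptide with scores that no decoy reaches. We show that target-decoy methods and the Bayesian model selection framework of McKennan, Sang and Shi both overlook these errors, which can make up almost all reported matches. We then prove that, given correct Bayes factors, the false discovery proportion can be controlled in finite samples with these errors counted and with no assumption on the sequences in the repertoire. Our method deletes database peptides in a random order, repeats the search, and combines the results with signed weights. It reports at least as many matches as any rule in a chosen family that meets the error target with a small margin, and we determine how small that margin can be. With $n$ independent blocks of spectra, it is $n^{-p/\{2(1-p)\}}$, up to logarithms, when a known fraction $p<1/2$ of the repertoire is sequenced, and $\exp[-\{2+o(1)\}(\theta\log n)^{1/2}]$ when only a lower bound $\theta$ on sequencing depth is known. A version that knows nothing about sequencing depth asymptotically attains the power of the Bayes oracle.
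\end{abstract}
\noindent{\bf Keywords:} Bayesian model selection; False discovery proportion; Incomplete database; Minimax rate; Nanobody; Peptide-spectrum match; Unseen species

\section{Introduction}
\label{section:Introduction}
Nanobodies are antigen-binding fragments of camelid antibodies, and mass spectrometry makes it possible to discover thousands of them at once \cite{Fridy,Xiang}. An immunized animal's antibody transcripts are sequenced and translated into a database $\Targ$ of peptides. Its antigen-binding proteins are then digested, and each resulting tandem mass spectrum is assigned to a peptide in $\Targ$. Two features of $\Targ$ make these peptide-spectrum matches (PSMs) hard to assess. Its peptides come in families that differ by a few residues, and it contains only the part of the repertoire that happened to be sequenced.

A PSM is wrong either because the generating peptide is in $\Targ$ and was outscored, or because it is not in $\Targ$ \cite{KeichNoble}. These are called score-ordering and database incompleteness errors. The standard approach estimates both by searching a decoy database of reversed peptides \cite{EliasGygi,He}, and similar peptides are known to cause it trouble \cite{Lin}. McKennan, Sang and Shi \cite{MSS} showed that decoys fail to detect score-ordering errors in nanobody data. They recast the problem as Bayesian model selection with an incomplete model space. Their method, MSeQUiP, uses Bayes factors for score-ordering errors and retains decoys for incompleteness errors.

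This leaves the two features of $\Targ$ to interact. A generator that is absent from $\Targ$ will often have a relative in $\Targ$. That relative fits the spectrum far better than any decoy, and it has no visible competitor, so the wrong match looks certain. The authors of \cite{MSS} observe that their own database is probably missing genuine nanobody generators. To quantify the resulting errors, one must assess the posterior probability of a model when the normalizing constant includes models that have never been seen.

In this work we solve this problem for an arbitrary repertoire, using the randomness of sequencing in place of a model for the missing peptides. The idea is that the ambiguities visible in the database carry information about those that sequencing has hidden. Our contributions are the following.
\begin{enumerate}[label=(\alph*)]
\item We reduce the estimation of the number of false matches, for any Bayes factors and any reporting rule, to a one-dimensional extrapolation (Lemma~\ref{lemma:identity}). This yields finite-sample control of the false discovery proportion that counts score-ordering errors, missing relatives and unrelated analytes together (Theorem~\ref{theorem:main}).\label{item:reduction}
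\item We prove that no procedure can substantially improve its power guarantee (Theorem~\ref{theorem:lower}). When sequencing depths are unknown but at least $\theta$, the cost of incompleteness vanishes if and only if $\theta\log n\to\infty$, and we find the exact constant in the exponent of its rate.\label{item:lower}
\item We show that the Bayes oracle's power is asymptotically attainable with no knowledge of the repertoire's distribution or of its sequencing depths (Theorem~\ref{theorem:oracle}).
\end{enumerate}
\noindent Our weights descend from estimators of the number of unseen species \cite{Goodman,GoodToulmin,OSW}; see \cite{Eriksson,Yi} for recent work in that area. The closest results concern populations whose members are either identical or distinct. Skinner and Elliot \cite{SkinnerElliot} and Camerlenghi et al.\ \cite{Camerlenghi} study whether a unique exact match in a sample is correct, which corresponds to Bayes factors that are all 0 or 1. Polyanskiy and Wu \cite{PW} obtain the exponent $p/\{2(1-p)\}$ for counting distinct elements. Wu and Yang \cite{WuYang} obtain the order of the exponent for estimating a support size, with a constant that they place between $1.579$ and $\sqrt2e$. Part \ref{item:reduction} shows that matching with graded evidence and an arbitrary decision rule is no harder than these counting problems. To our knowledge this reduction, the error control it provides, and the sharp constant in \ref{item:lower} are new.

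Section~\ref{section:Data} describes the data. Section~\ref{section:Model} states our assumptions and shows how existing methods fail. Section~\ref{section:Estimator} develops the method, Section~\ref{section:Optimal} establishes its optimality, and Section~\ref{section:Discussion} discusses limitations. All proofs are in the Supplement.

\section{Observed data and the repertoire}
\label{section:Data}
Let $\Rep$ be the finite set of peptides in the animal's repertoire. It is fixed, unknown and arbitrary. Sequencing produces independent counts $N_P$, $P\in\Rep$, and the target database is $\Targ=\{P\in\Rep:N_P\geq1\}$. We consider two designs.
\begin{enumerate}
\item[(C)] \textit{Known coverage.} $N_P\sim\text{Ber}(p)$ for a known $p\in(0,1]$. We write $\tau=(1-p)/p$.
\item[(D)] \textit{Unknown depths.} $N_P\sim\text{Poi}(\theta_P)$, where the $\theta_P$ are unknown, may all differ, and are at least a known $\theta>0$.
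\end{enumerate}
A spectrum is compared only with peptides whose mass is near its precursor mass. Merging overlapping mass windows splits $\Rep$ into disjoint blocks $\Rep_b$, and splits the $q$ spectra into corresponding groups of sizes $q_b$. We treat this partition as fixed, let $\Targ_b=\Targ\cap\Rep_b$, and define the effective number of blocks to be $n=q^2/\sum_bq_b^2$.

For spectrum $g$ in block $b$ and $P\in\Rep_b$, let $BF_g^+(P)\geq0$ be the Bayes factor of $P$, for example the one constructed in \cite{MSS}, and let $BF_g^-(P)\geq0$ be that of $P$'s reversed decoy. We write $S_g=(X_g,BF_g^+,BF_g^-)$, where $X_g$ holds any further covariates. We observe $X_g$, but we observe the counts and Bayes factors only for $P\in\Targ$.

\section{Our statistical framework}
\label{section:Model}
\subsection{Assumptions and error rates}
Let $G_g\in\Rep_b\cup\{*\}$ be spectrum $g$'s generator, where $*$ denotes an analyte unrelated to the repertoire, such as a contaminant.

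\begin{assumption}
\label{assumption:main}
\begin{enumerate}[label=(\roman*)]
\item The collections $\{(G_g,S_g):g\text{ in block }b\}$ are independent across blocks and independent of the counts.
\item $\Pr(G_g=P\mid S_g,G_g\neq*)=BF_g^+(P)/\sum_{P'\in\Rep_b}BF_g^+(P')$ for $P\in\Rep_b$.
\item Given $G_g=*$, $(X_g,BF_g^+,BF_g^-)$ and $(X_g,BF_g^-,BF_g^+)$ have the same distribution.
\end{enumerate}
\end{assumption}

\begin{remark}
Spectra in the same block may be arbitrarily dependent, as they are when a peptide is fragmented repeatedly. Part (ii) is the likelihood and uniform prior of \cite{MSS}, applied to $\Rep$ instead of $\Targ$. Part (iii) is a joint version of their decoy assumption, but we impose it only on unrelated analytes. Nothing restricts how similar the peptides in $\Rep$ are, or how many spectra are unrelated.
\end{remark}

A \emph{rule} $r$ is a measurable function that receives $X_g$ and the list $\{(P,N_P,BF_g^+(P),BF_g^-(P)):P\in A\}$ for a set $A\subseteq\Targ_b$, and returns either one element of $A$ or nothing. We denote its output by $r_g^+(A)$, and let $r_g^-(A)$ be its output when $BF_g^+$ and $BF_g^-$ are interchanged. Thresholds on the best score, on the delta score, or on the best peptide's share of the Bayes factors are all rules. The match reported for spectrum $g$ is $r_g^+(\Targ_b)$. Let $R_r$ be the number of reported matches, $C_r=\sum_gI\{r_g^+(\Targ_b)=G_g\}$ the number that are correct, and $V_r=R_r-C_r$ the number that are false.

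A \emph{procedure} is any possibly randomized way of using all the observed data to report at most one peptide in $\Targ_b$ per spectrum. If it makes $R$ reports, of which $V$ are false, we call it \emph{$(\alpha,\delta)$-valid} when
\[
\Pr(V>\alpha R)\leq\delta
\]
for every repertoire and every distribution satisfying the design and Assumption~\ref{assumption:main}. Its false discovery rate is then at most $\alpha+\delta$.

\subsection{Existing methods overlook missing relatives}
MSeQUiP combines two quantities. One is the score-ordering error rate $1-\max_{P\in\Targ_b}BF_g^+(P)/\sum_{P\in\Targ_b}BF_g^+(P)$. The other is an incompleteness error rate, computed from a p-value that ranks the best target score among the $q$ best decoy scores. Both can signal certainty when the match is almost surely wrong.

\begin{lemma}
\label{lemma:failure}
Fix $K\geq2$, and $p<1$ in design (C). There are repertoires and spectra satisfying Assumption~\ref{assumption:main} for which the following hold as $q\to\infty$.
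\begin{enumerate}[label=(\roman*)]
\item No decoy outscores a target. A fraction $Kp(1-p)^{K-1}+o_P(1)$ of the spectra have score-ordering error rate $0$ and decoy p-value $1/(q+1)$.
\item Every procedure whose number of reports tends to infinity in probability has $V/R\to1-1/K$ in probability.
\end{enumerate}
\end{lemma}
\noindent The Bayes factors in this example are exactly right, so a better model for spectra does not help. The decoy assumption is checked in \cite{MSS} by shifting precursor masses. That check cannot reveal the problem, because the shift moves a generator's equal-mass relatives out of the search window along with the generator.

\section{Estimating and controlling the number of false matches}
\label{section:Estimator}
\subsection{The deletion estimator}
Give each peptide in $\Rep_b$ an exponential clock whose rate is its Bayes factor. It is classical that the first clock to ring is then a draw from the posterior \cite{Yellott}. We cannot tell whether the first clock in $\Rep_b$ belongs to a peptide in $\Targ_b$. We can, however, count the reads of the peptides whose clocks ring before a given peptide's clock, and that count is independent of what the search would do once those peptides are deleted.

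\begin{myalgorithm}[Deletion estimator]
\label{algorithm:deletion}
\textbf{Input}: A spectrum $g$ in block $b$, a rule $r$, and weights $\phi(0)=1,\phi(1),\phi(2),\ldots$ with $\|\phi\|=\sum_k|\phi(k)|<\infty$.\\
\textbf{Output}: An estimate $\hat c_g$ of whether $r$ reports a correct match for $g$.
\begin{enumerate}[label=(\roman*)]
\item For each $P\in\Targ_b$ and sign $\sigma\in\{+,-\}$, draw an independent exponential variable with rate $BF_g^\sigma(P)$, taken to be infinite if the rate is $0$. Let $e_P$ be the smaller of $P$'s two variables and $\sigma_P=\pm1$ its sign.
\item For each $P$ with $e_P<\infty$, let $A_P=\{P'\in\Targ_b:e_{P'}\geq e_P\}$ and $M_P=\sum_{P'\in\Targ_b\setminus A_P}N_{P'}$.
\item Return $\hat c_g=\sum_{P:e_P<\infty}\sigma_P\,\phi(M_P)\,I\{r_g^{\sigma_P}(A_P)=P\}$.
\end{enumerate}
\end{myalgorithm}
\noindent We estimate $V_r$ by $\hat V_r=R_r-\sum_g\hat c_g$. Its bias depends on two quantities. The first is any number $\beta$ such that
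\begin{align}
\label{equation:beta}
\sum_{j\geq1}\Pr(N_{P_j}\geq1)\,\big|\E\phi(N_{P_0}+\cdots+N_{P_{j-1}})\big|\leq\beta
\end{align}
for every finite list $P_0,P_1,\ldots$ of distinct peptides allowed by the design. Condition \eqref{equation:beta} involves neither the spectra nor the rule. The second is
\[
\kappa_g=\E\{I(G_g\neq*)s_g\},\qquad s_g=\frac{\sum_{P\in\Rep_b}BF_g^-(P)}{\sum_{P\in\Rep_b}\{BF_g^+(P)+BF_g^-(P)\}},\qquad\kappa=q^{-1}\sum_g\kappa_g.
\]
This measures how well reversed peptides compete with the complete repertoire on spectra that the repertoire generated. It is small when generators fit their spectra much better than decoys do. It affects only power, and need not be known.

\begin{lemma}
\label{lemma:identity}
Under Assumption~\ref{assumption:main}, every rule satisfies $|\hat c_g|\leq\|\phi\|$ and
\[
-\beta-2\kappa_g\leq\E(\hat c_g)-\Pr\{r_g^+(\Targ_b)=G_g\}\leq\beta.
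\]
\end{lemma}

\subsection{Choosing the weights}
Let $L_k$ be the $k$th Laguerre polynomial, $I_0$ the modified Bessel function, and $\psi(x)=\sum_{m\geq0}x^m/\{m!(m+1)!\}$, for which $\log\psi(x)\sim2x^{1/2}$ as $x\to\infty$. The tuning parameters below are $\rho\in(0,1)$ and $a>0$.

\begin{lemma}
\label{lemma:weights}
The following weights have $\phi(0)=1$ and satisfy \eqref{equation:beta}.
\begin{enumerate}[label=(\roman*)]
\item In design (C) with $p>1/2$, let $\phi(k)=(-\tau)^k$. Then $\beta=0$ and $\|\phi\|=1/(1-\tau)$.
\item In design (C) with $p\leq1/2$, let $\phi(k)=\rho^k\E L_k\{(1+\tau/\rho)U\}$, where $U$ is standard exponential conditioned on $U\leq a$. Then
\[
\beta=\frac{2e^{-a/2}}{(1-\rho)(1-e^{-a})},\qquad\|\phi\|\leq\frac{ae^{(\tau/\rho-1)a/2}}{(1-\rho)(1-e^{-a})}.
\]
\item In design (D), let $\phi(k)=\rho^k\E L_k(U/\rho)$, where $U$ has density proportional to $I_0[2\{\theta(a-u)\}^{1/2}]$ on $[0,a]$. Then
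\[
\beta=\frac1{(1-\rho)\psi(a\theta)},\qquad\|\phi\|\leq\frac{e^{a/(2\rho)}}{1-\rho}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}
\label{remark:example}
Suppose decoys have Bayes factor $0$, each spectrum fits some set of peptides equally well and no others, and $r$ reports a match when exactly one of them is in $\Targ$. If $n_k$ spectra have $k$ such peptides in $\Targ$, the weights in (i) give the Good--Toulmin-type series $\hat V_r=\tau n_2-\tau^2n_3+\tau^3n_4-\cdots$. The spectra that are discarded as ambiguous thus reveal how many of the apparently unambiguous matches are wrong.
\end{remark}

\subsection{Controlling the false discovery proportion}
Let $\Rules$ be a family of $J$ rules chosen in advance, such as a grid of thresholds. Define
\[
\tilde n=n/\log(2J/\delta),\qquad\eps=\beta+(2\|\phi\|+1)(2\tilde n)^{-1/2}.
\]
Our procedure uses a rule $\hat r$ that maximizes $R_r$ among the $r\in\Rules$ with $\hat V_r+\eps q\leq\alpha R_r$. It reports nothing if there is no such rule.

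\begin{theorem}
\label{theorem:main}
Under Assumption~\ref{assumption:main}, the following hold simultaneously with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item $\hat V_r-(\eps+2\kappa)q\leq V_r\leq\hat V_r+\eps q$ for every $r\in\Rules$.
\item $V_{\hat r}\leq\alpha R_{\hat r}$. In particular, the procedure is $(\alpha,\delta)$-valid.
\item $R_{\hat r}\geq R_r$ for every $r\in\Rules$ with $V_r\leq\alpha R_r-2(\eps+\kappa)q$.
\end{enumerate}
If $n\to\infty$ and $\log(2J/\delta)=n^{o(1)}$, the weights in Lemma~\ref{lemma:weights} can be tuned so that
\[
\eps\leq\begin{cases}
O(\tilde n^{-1/2})&\text{in (C), for fixed $p>1/2$,}\\
O[(\log n)^2\,\tilde n^{-p/\{2(1-p)\}}]&\text{in (C), for fixed $p\leq1/2$,}\\
\exp[-\{2+o(1)\}(\theta\log n)^{1/2}]&\text{in (D), if $\theta$ is bounded and $\theta\log n\to\infty$.}
\end{cases}
\]
\end{theorem}
\noindent We call $\eps$ the margin. No constant in the theorem depends on the size of the repertoire, the sizes of its families or the values of the Bayes factors.

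\begin{remark}
Part (i) also checks calibration without an entrapment database. If $r$ reports the matches whose nominal error probability, a fixed function of the rule's input, falls in a given bin, then (i) bounds the number of false matches in that bin from both sides.
\end{remark}

\begin{remark}
\label{remark:robust}
Errors in the Bayes factors are not amplified by the weights. If the two sides of Assumption~\ref{assumption:main}(ii) are within $\xi$ in total variation, Lemma~\ref{lemma:identity} holds with $\beta+\xi$ in place of $\beta$. One can also discard the likelihood altogether. Order the peptides by any score, instead of by clocks, and take every sign positive. Theorem~\ref{theorem:main} then holds under Assumption~\ref{assumption:main}(i) alone, with $\kappa=0$ and with $G_g$ redefined as the best-scoring peptide in $\Rep_b$. It then controls the proportion of matches that complete sequencing would overturn.
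\end{remark}

For experiments of moderate size, a version that uses one deletion and adapts to the variance may be preferable. It has no bias term, and needs only a lower bound on coverage or depth. Let $P_{(1)}$ and $P_{(2)}$ be the first two peptides of $\Targ_b$ in the order of their clocks, with signs $\sigma_{(1)}$ and $\sigma_{(2)}$. For $t\geq0$, set
\begin{align}
\label{equation:one}
\hat c_g=\sigma_{(1)}I\{r_g^{\sigma_{(1)}}(\Targ_b)=P_{(1)}\}-t\,I\{N_{P_{(1)}}=1,\ \sigma_{(2)}=+1,\ r_g^+(\Targ_b\setminus\{P_{(1)}\})=P_{(2)}\},
\end{align}
where a term is $0$ if its peptide does not exist or has an infinite clock. Let $\hat V_{r,b}$ be block $b$'s contribution to the resulting $\hat V_r$, and let $\bar q=\max_bq_b$.

\begin{proposition}
\label{proposition:one}
Suppose Assumption~\ref{assumption:main} holds and the counts are independent with $\Pr(N_P=0)\leq t\Pr(N_P=1)$ for all $P\in\Rep$. Fix $0<\lambda\leq1/\{2\bar q(2+t)\}$. Then with probability at least $1-\delta$, every $r\in\Rules$ satisfies
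\[
(1-2\lambda\bar q)V_r\leq\hat V_r+2\lambda\sum_b\hat V_{r,b}^2+\lambda^{-1}\log(J/\delta).
\]
\end{proposition}
\noindent One may take $t=1/\theta$ in design (D), and $t=(1-p)/p$ for Bernoulli counts whose unknown means are all at least $p$.

\section{Optimality}
\label{section:Optimal}
\subsection{The margin cannot be improved}
Let $r_*$ be the rule that reports a peptide with the largest Bayes factor whenever $\Targ_b$ is nonempty. The next theorem shows that no valid procedure can keep up with this one rule unless the rule has essentially the margin required by Theorem~\ref{theorem:main}.

\begin{theorem}
\label{theorem:lower}
Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and let each of $n$ blocks contain one spectrum. Define
\[
\eps_n^*=\begin{cases}
(\log n)^{-2}\,n^{-p/\{2(1-p)\}}&\text{in (C), for fixed $p<1/2$,}\\
\exp[-2\{\theta(\log n+4\log\log n)\}^{1/2}]&\text{in (D), for $\theta=\theta_n\leq\theta_{\max}$.}
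\end{cases}
\]
There is a $c>0$, depending only on $\alpha$ and on $p$ or $\theta_{\max}$, with the following property. For every $(\alpha,\delta)$-valid procedure there is a repertoire, with $\kappa=0$ and no unrelated analytes, for which
\[
V_{r_*}\leq\alpha R_{r_*}-c\,\eps_n^*n\qquad\text{and}\qquad R\leq R_{r_*}-c\,\eps_n^*n
\]
hold together with probability at least $1-\delta-o(1)$. The $o(1)$ term does not depend on the procedure.
\end{theorem}

\noindent Theorems~\ref{theorem:main} and \ref{theorem:lower} locate two transitions. With known coverage, the margin has the order of ordinary sampling error when more than half of the repertoire is sequenced, and is polynomially larger when less than half is. With unknown depths, it can tend to zero exactly when $\theta\log n\to\infty$, and its best rate is then $\exp[-\{2+o(1)\}(\theta\log n)^{1/2}]$. Error rates can therefore be assessed accurately even when the sequenced fraction of the repertoire tends to zero.

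\subsection{Attaining the Bayes oracle}
We lastly remove all knowledge of the sequencing depths, and compete with every procedure instead of a fixed family of rules. Suppose each block has one spectrum. Suppose also that the blocks, including their peptides and depths, are independent draws from an unknown law under which blocks are finite and depths are positive. Let $O$ be a block's observed data, which we take to lie in a standard Borel space. When $\Targ_b\neq\emptyset$, the true local false discovery rate of the best match is $\ell(O)=1-\max_{P\in\Targ_b}\Pr(G_g=P\mid O)$; we set $\ell(O)=1$ otherwise. An oracle that knows the law reports matches at the rate
\[
W_\alpha=\sup\big(\E w(O):\ 0\leq w(O)\leq I(\Targ_b\neq\emptyset),\ \E[w(O)\{\ell(O)-\alpha\}]\leq0\big).
\]

\begin{theorem}
\label{theorem:oracle}
Suppose that, given the peptides and depths, the counts are independent Poisson variables and Assumption~\ref{assumption:main} holds with $\kappa=0$. Suppose $\Pr\{\ell(O)<\alpha\}>0$.
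\begin{enumerate}[label=(\roman*)]
\item Every procedure with $V\leq\alpha R+o_P(n)$, including one that knows the law, has $R/n\leq W_\alpha+o_P(1)$.
\item There is a procedure, depending only on $\alpha$ and $n$, that has $V/R\leq\alpha+o_P(1)$ and $R/n\to W_\alpha$ in probability under every such law.
\end{enumerate}
\end{theorem}
\noindent This convergence cannot be uniform over laws, by the construction behind Theorem~\ref{theorem:lower}.

\section{Discussion}
\label{section:Discussion}
We have shown that missing relatives are a source of error that neither decoys nor posterior probabilities within the database can detect. Random sequencing nevertheless provides enough information to control them, and we have determined what doing so costs. The argument uses nothing specific to peptides. It applies whenever observations are matched to a reference list that is a random sample of the possible sources, as can happen in taxonomic assignment and in record linkage, where decoy methods have also been proposed \cite{Robach}.

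The results have limitations. They are theoretical, and we have not evaluated the method on data. The margin in Theorem~\ref{theorem:main} has untuned constants, and at a 1\% error level it requires far more spectra than a typical experiment yields, so we expect Proposition~\ref{proposition:one} to be the more practical bound. Like \cite{MSS}, we rely on the Bayes factors and a uniform prior for score-ordering errors, subject to Remark~\ref{remark:robust}. Theorem~\ref{theorem:lower} concerns Assumption~\ref{assumption:main}, and stronger assumptions may permit faster rates. Open problems include priors that grow with a peptide's unknown sequencing depth, databases that contain sequencing errors, and error control for whole nanobodies.

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the statements in Sections~\ref{section:Model} and \ref{section:Estimator}}
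\subsection{Proof of Lemma~\ref{lemma:failure}}
Let each block contain one spectrum and $K$ peptides with $BF_g^+=1$ and $BF_g^-=0$, and let the generator be uniform on them. A block has exactly one peptide in $\Targ$ with probability $Kp(1-p)^{K-1}$. Its score-ordering error rate is then $0$, and its target score exceeds all $q$ decoy scores. This gives (i). Given the data, the generators remain independent and uniform. Hence $V$ is conditionally $\text{Bin}(R,1-1/K)$, which gives (ii). \qed

\subsection{Proof of Lemma~\ref{lemma:identity}}
The counts $M_P$ strictly increase along the clock order of $\Targ_b$, so no weight is used twice and $|\hat c_g|\leq\|\phi\|$.

Draw clocks for all of $\Rep_b$. This does not change the distribution of $\hat c_g$, and given $S_g$ the clocks are independent of $G_g$ and the counts. List the peptides with finite clocks in increasing order as $P_0,P_1,\ldots$, with signs $\sigma_0,\sigma_1,\ldots$, and put
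\[
M_j=N_{P_0}+\cdots+N_{P_{j-1}},\qquad u_j=\sigma_jI\{r_g^{\sigma_j}(\Targ_b\setminus\{P_0,\ldots,P_{j-1}\})=P_j\}.
\]
We set $u_0=0$ if the list is empty. Since $u_j=0$ when $P_j\notin\Targ$, we have $\hat c_g=\sum_j\phi(M_j)u_j$.

Let $\E'$ denote expectation given $S_g$ and the clocks. Under $\E'$, $M_j$ depends only on the counts of $P_0,\ldots,P_{j-1}$, and $u_j$ only on the other counts. They are therefore independent, and
\begin{align}
\label{supp:equation:factor}
\E'\hat c_g=\E'u_0+\sum_{j\geq1}\E'\phi(M_j)\,\E'u_j.
\end{align}
As $|u_j|\leq I(N_{P_j}\geq1)$, condition \eqref{equation:beta} gives $|\E\hat c_g-\E u_0|\leq\beta$. It remains to show that
\begin{align}
\label{supp:equation:top}
-2\kappa_g\leq\E u_0-\Pr\{r_g^+(\Targ_b)=G_g\}\leq0.
\end{align}
Let $w^\sigma(P)=\Pr\{r_g^\sigma(\Targ_b)=P\mid S_g\}$. The first clock to ring is $(P,\sigma)$ with probability proportional to $BF_g^\sigma(P)$, so
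\[
H(S_g):=\E(u_0\mid S_g,G_g)=\frac{\sum_P\{BF_g^+(P)w^+(P)-BF_g^-(P)w^-(P)\}}{\sum_P\{BF_g^+(P)+BF_g^-(P)\}},
\]
where the sums are over $\Rep_b$ and $0/0=0$. Interchanging $BF_g^+$ and $BF_g^-$ changes the sign of $H$. By Assumption~\ref{assumption:main}(iii), $\E\{H(S_g)I(G_g=*)\}=0$, and no match is correct when $G_g=*$.

By Assumption~\ref{assumption:main}(i) and (ii), the probability of a correct match given $S_g$ and $G_g\neq*$ is $c^+=\sum_PBF_g^+(P)w^+(P)/\sum_PBF_g^+(P)$. Moreover $H=(1-s_g)c^+-s_gc^-$ for some $c^-\in[0,1]$, so $c^+-2s_g\leq H\leq c^+$. Multiplying by $I(G_g\neq*)$ and taking expectations proves \eqref{supp:equation:top}. \qed

\medskip
\noindent Remark~\ref{remark:robust} follows from the same argument. A total variation error of $\xi$ changes the probability of a correct match by at most $\xi$, because $w^+$ takes values in $[0,1]$. When peptides are ordered by a score and $G_g=P_0$, the variable $u_0$ is exactly the indicator of a correct match.

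\subsection{Proof of Lemma~\ref{lemma:weights}}
We use the standard facts that $L_k(x)=\sum_i\binom ki(-x)^i/i!$, that $\int_0^\infty L_k(x)e^{-x}dx=0$ for $k\geq1$, and that $|L_k(x)|\leq e^{x/2}$ for $x\geq0$ \cite{Szego}. The first, together with the factorial moments of the binomial and Poisson distributions, gives
\begin{align}
\label{supp:equation:laguerre}
\E L_{\text{Bin}(j,v)}(x)=L_j(vx),\qquad\E L_{\text{Poi}(v)}(x)=J_0\{2(vx)^{1/2}\}.
\end{align}
Here $J_0(2y^{1/2})=\sum_i(-y)^i/(i!)^2$ is bounded by $1$ in absolute value for $y\geq0$. Since $L_0=1$, we have $\phi(0)=1$ in every case.

(i) For $j\geq1$, $\E(-\tau)^{\text{Bin}(j,p)}=(1-p-p\tau)^j=0$.

(ii) Let $\gamma=1-p+p\rho$, so that $1+\tau/\rho=\gamma/(p\rho)$. By \eqref{supp:equation:laguerre} with $v=p\rho/\gamma$,
\[
\E\phi\{\text{Bin}(j,p)\}=\sum_k\binom jk(p\rho)^k(1-p)^{j-k}\E L_k\{\gamma U/(p\rho)\}=\gamma^j\E L_j(U).
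\]
For $j\geq1$, $(1-e^{-a})|\E L_j(U)|=|\int_a^\infty L_j(x)e^{-x}dx|\leq2e^{-a/2}$. As $\sum_{j\geq1}p\gamma^j\leq1/(1-\rho)$, the stated $\beta$ satisfies \eqref{equation:beta}. Also
\[
(1-e^{-a})|\phi(k)|\leq\rho^k\int_0^ae^{(\tau/\rho-1)x/2}dx\leq\rho^kae^{(\tau/\rho-1)a/2},
\]
since $\tau/\rho\geq1$. Summing over $k$ bounds $\|\phi\|$.

(iii) The density of $U$ is a form of Kaiser's window \cite{Kaiser}. Expanding both Bessel functions and using $\int_0^au^i(a-u)^jdu=a^{i+j+1}i!j!/(i+j+1)!$ gives, for $\Lambda\geq0$,
\[
\int_0^aJ_0\{2(u\Lambda)^{1/2}\}\,I_0[2\{\theta(a-u)\}^{1/2}]\,du=\sum_{i,j}\frac{(-\Lambda)^i\theta^ja^{i+j+1}}{i!\,j!\,(i+j+1)!}=a\,\psi\{a(\theta-\Lambda)\}.
\]
Hence, by \eqref{supp:equation:laguerre} with $v=\rho\Lambda$,
\[
\E\phi\{\text{Poi}(\Lambda)\}=e^{-(1-\rho)\Lambda}Q(\Lambda),\qquad Q(\Lambda)=\E J_0\{2(U\Lambda)^{1/2}\}=\frac{\psi\{a(\theta-\Lambda)\}}{\psi(a\theta)}.
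\]
We have $|Q|\leq1$ on $[0,\infty)$. Since $\psi(-x)=\int_0^1J_0\{2(xu)^{1/2}\}du$ for $x\geq0$, we also have $|Q|\leq1/\psi(a\theta)$ on $[\theta,\infty)$.

Put $\Lambda_j=\theta_{P_0}+\cdots+\theta_{P_{j-1}}$. By concavity, $(1-\rho)(1-e^{-x})\leq1-e^{-(1-\rho)x}$ for $x\geq0$. The left side of \eqref{equation:beta} is therefore at most
\begin{align}
\label{supp:equation:telescope}
\frac1{1-\rho}\sum_{j\geq1}\{e^{-(1-\rho)\Lambda_j}-e^{-(1-\rho)\Lambda_{j+1}}\}|Q(\Lambda_j)|\leq\frac{\sup_{j\geq1}|Q(\Lambda_j)|}{1-\rho}.
\end{align}
As $\Lambda_j\geq\theta$ for $j\geq1$, this gives $\beta$. Lastly, $|\phi(k)|\leq\rho^ke^{a/(2\rho)}$. \qed

\subsection{Proof of Theorem~\ref{theorem:main}}
Fix $r$. The difference $V_r-\hat V_r=\sum_g\hat c_g-C_r$ is a sum of independent block terms, and the $b$th lies in an interval of length $q_b(2\|\phi\|+1)$. By Lemma~\ref{lemma:identity}, its mean lies in $[-(\beta+2\kappa)q,\beta q]$. By Hoeffding's inequality, it is within
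\[
(2\|\phi\|+1)\Big\{\tfrac12\log(2J/\delta)\sum_bq_b^2\Big\}^{1/2}=(\eps-\beta)q
\]
of its mean with probability at least $1-\delta/J$. A union bound gives (i). On that event, every rule that passes the procedure's test has $V_r\leq\alpha R_r$, which gives (ii). Every rule described in (iii) passes the test, which gives (iii).

The first rate is immediate from Lemma~\ref{lemma:weights}(i). For the second, take $a=(\log\tilde n)/\tau$ and $1/\rho=1+1/\log\tilde n$. Then $e^{-a/2}=\tilde n^{-1/(2\tau)}$, $e^{\tau a/(2\rho)}=(e\tilde n)^{1/2}$ and $1/(1-\rho)=1+\log\tilde n$. Both $\beta$ and $\|\phi\|\tilde n^{-1/2}$ are thus $O\{(\log n)^2\tilde n^{-1/(2\tau)}\}$.

For the third, let $x=\theta\log\tilde n$, so that $x\sim\theta\log n\to\infty$. Take $1-\rho=x^{-1/4}$ and $a=\rho^2\log\tilde n$. Then $\beta=x^{1/4}/\psi(\rho^2x)=\exp[-\{2+o(1)\}x^{1/2}]$, and
\[
\|\phi\|\tilde n^{-1/2}\leq x^{1/4}\tilde n^{-(1-\rho)/2}=x^{1/4}\exp\{-x^{3/4}/(2\theta)\}.
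\]
The latter is $o(\beta)$ because $\theta$ is bounded. \qed

\subsection{Proof of Proposition~\ref{proposition:one}}
In the notation of the proof of Lemma~\ref{lemma:identity}, the estimator \eqref{equation:one} is
\[
\hat c_g=\sum_j\{I(M_j=0)u_j-tI(M_j=1)\max(u_j,0)\}\leq u_0+\sum_{j\geq1}\{I(M_j=0)-tI(M_j=1)\}\max(u_j,0).
\]
Condition on $S_g$ and the clocks. For $j\geq1$, write $M_j=N_{P_0}+M'$. Then
\[
\Pr(M_j=0)=\Pr(N_{P_0}=0)\Pr(M'=0)\leq t\Pr(N_{P_0}=1)\Pr(M'=0)\leq t\Pr(M_j=1).
\]
The independence used in \eqref{supp:equation:factor} now gives $\E\hat c_g\leq\E u_0$. By \eqref{supp:equation:top}, this is at most the probability of a correct match.

Let $V_{r,b}$ be the number of false matches in block $b$. The variables $Y_b=V_{r,b}-\hat V_{r,b}$ are independent, with $\E Y_b\leq0$ and $\lambda|Y_b|\leq\lambda\bar q(2+t)\leq1/2$. As in \cite{CMS}, we use $e^{y-y^2}\leq1+y$ for $|y|\leq1/2$, which gives $\E\exp(\lambda\sum_bY_b-\lambda^2\sum_bY_b^2)\leq1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $r$ satisfies
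\[
V_r-\hat V_r\leq\lambda\sum_bY_b^2+\lambda^{-1}\log(J/\delta).
\]
The result follows because $Y_b^2\leq2\bar qV_{r,b}+2\hat V_{r,b}^2$. \qed

\section{Proofs of the statements in Section~\ref{section:Optimal}}
\subsection{A signed measure that sequencing nearly erases}
In design (C), let $\mathcal Z=\{0,1,\ldots\}$ and $Y\mid Z\sim\text{Bin}(Z,p)$. In design (D), let $\mathcal Z=\{0\}\cup[\theta,\infty)$ and $Y\mid Z\sim\text{Poi}(Z)$. Throughout, $c_1,c_2,\ldots$ are positive constants that depend only on $\alpha$ and on $p$ or $\theta_{\max}$, and $n$ is large. In both designs $n^{1/2}\eps_n^*\to\infty$.

\begin{lemma}
\label{supp:lemma:measure}
In the setting of Theorem~\ref{theorem:lower}, there is a signed measure $\Delta$ on $\mathcal Z$ with $\Delta(\mathcal Z)=0$, $|\Delta|(\mathcal Z)\leq1$ and $\Delta_0:=\Delta(\{0\})\geq c_1\eps_n^*$, such that $D(x)=\int\E(x^Y\mid Z=z)\Delta(dz)$ satisfies
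\[
\eta:=\sup_{x\in\mathbb C,\,|x|<1}|D'(x)|=o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\textit{Design (C).} We adapt a construction from \cite{PSW,PW}. Let $a=(\log n+2\log\log n)/\tau$, and let $\Delta(\{k\})$ be the $k$th Taylor coefficient of
\[
f(x)=\frac{(1-x)^2\exp\{-ax/(1-x)\}}{3(4+a)e^{a/2}}.
\]
The derivative of the numerator is $-\{2(1-x)+a\}\exp\{-ax/(1-x)\}$. For $|x|<1$ we have $\text{Re}\{1/(1-x)\}>1/2$, so $|f'|\leq1/3$ on the unit disk. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
|\Delta|(\mathcal Z)\leq|f(0)|+\Big(\sum_{k\geq1}k^{-2}\Big)^{1/2}\sup|f'|\leq1.
\]
Also $\Delta(\mathcal Z)=f(1^-)=0$. Since $\tau>1$, we have $\Delta_0=e^{-a/2}/\{3(4+a)\}\geq c_1\eps_n^*$.

Lastly, $D(x)=f(y)$ for $y=1-p+px$. When $|x|<1$, $\text{Re}\{y/(1-y)\}>1/(2p)-1=(\tau-1)/2$. Hence $\eta\leq e^{-a\tau/2}=n^{-1/2}/\log n$.

\textit{Design (D).} Define $h$ by $\pi^2/h=4\log n+16\log\log n$. For $m\in\mathbb Z$, let $z_m=\theta+hm^2$. Let $A=\sum_mz_m^{-1}\geq1/\theta$, and for $\text{Re}(s)\geq0$ put
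\[
F(s)=A^{-1}\sum_{m\in\mathbb Z}(-1)^mz_m^{-1}e^{-sz_m}.
\]
With $\omega=\pi(\theta/h)^{1/2}$, the partial fraction expansions of $\coth$ and $1/\sinh$ give
\[
A=\frac{\pi\coth\omega}{(\theta h)^{1/2}},\qquad\sum_m\frac{(-1)^m}{z_m}=\frac{\pi}{(\theta h)^{1/2}\sinh\omega}.
\]
Therefore $F(0)=1/\cosh\omega\geq e^{-\omega}=\eps_n^*$. For $\text{Re}(s)>0$, Poisson summation gives
\[
F'(s)=-A^{-1}e^{-\theta s}\sum_m(-1)^me^{-hsm^2}=-A^{-1}e^{-\theta s}\Big(\frac\pi{hs}\Big)^{1/2}\sum_{k\in\mathbb Z}\exp\Big\{-\frac{\pi^2(k+1/2)^2}{hs}\Big\}.
\]
Whenever $\text{Re}(1/s)\geq1/3$, it follows that
\begin{align}
\label{supp:equation:theta}
|F'(s)|\leq c_2(h|s|)^{-1/2}\exp\{-\pi^2\text{Re}(1/s)/(4h)\}.
\end{align}
Writing $\delta_z$ for a unit mass at $z$, define
\[
\Delta=\frac12\Big\{F(h)\delta_0-A^{-1}\sum_m(-1)^mz_m^{-1}e^{-hz_m}\delta_{z_m}\Big\}.
\]
Then $\Delta(\mathcal Z)=0$ and $|\Delta|(\mathcal Z)\leq1$. Integrating \eqref{supp:equation:theta} over $(0,h]$ gives $|F(h)-F(0)|\leq2c_2e^{-\pi^2/(4h^2)}=o(\eps_n^*)$. Hence $\Delta_0=F(h)/2\geq\eps_n^*/3$.

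Lastly, $D'(x)=F'(s)/2$ for $s=h+1-x$. When $|x|<1$, we have $|s|\geq h$, and $s$ lies in the disk with diameter $[0,2+h]$, so $\text{Re}(1/s)\geq1/(2+h)$. Since $1/\{4h(2+h)\}\geq1/(8h)-1/16$, the bound \eqref{supp:equation:theta} gives $\eta\leq c_3h^{-1}e^{-\pi^2/(8h)}=O(n^{-1/2}/\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:lower}}
We construct two distributions over repertoires that produce nearly the same data. Under one, $r_*$ meets the error target with room to spare, and under the other no procedure can validly report as many matches as $r_*$.

\textit{Step 1: the blocks.} All decoys have Bayes factor $0$, there are no covariates, and generators are drawn independently according to Assumption~\ref{assumption:main}(ii). Peptides receive independent uniform labels, which carry no information. Call a peptide \emph{plain} if it has Bayes factor $1$ and, in design (D), depth $\theta_{\max}$. A plain peptide is sequenced with probability $v=p$ in (C) and $v=1-e^{-\theta_{\max}}$ in (D).

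A block of type $z\in\mathcal Z$ has one plain peptide, together with relatives whose Bayes factors equal $n^2$. In (C) there are $z$ relatives. In (D) there is one relative of depth $z$ if $z>0$, and none if $z=0$. The data from such a block depend on $z$ only through the relatives' total count, which is distributed as $Y\mid Z=z$. We also use a type $\dagger$, which has $K$ plain peptides for a fixed $K>1/(1-\alpha)$.

Let $d(z)\in[-1,1]$ be the expected contribution of a type-$z$ block to $V_{r_*}-\alpha R_{r_*}=(1-\alpha)R_{r_*}-C_{r_*}$. Then
\[
d(0)=-\alpha v<0,\qquad d(\dagger)=\{1-(1-v)^K\}(1-\alpha-1/K)>0.
\]
Uniformly in $z\in\mathcal Z$,
\[
d(z)=(1-\alpha)\{1-(1-v)\Pr(Y=0\mid Z=z)\}-\chi(z)+O(n^{-2}).
\]
Here $\chi(0)=v$. For $z>0$, $\chi(z)=\{1-(1-p)^z\}/z=\int_{1-p}^1x^{z-1}dx$ in (C), and $\chi(z)=1-e^{-z}$ in (D).

Take $\Delta$ from Lemma~\ref{supp:lemma:measure}. Since $D(1)=0$, we have $|D|\leq\eta$ on $[0,1]$. In (C), this means that $|f|\leq\eta$ on $[1-p,1]$, so
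\[
\int\chi\,d\Delta=p\Delta_0+\int_{1-p}^1\frac{f(x)-\Delta_0}x\,dx=\{p+\log(1-p)\}\Delta_0+O(\eta),
\]
where $p+\log(1-p)<0$. In (D), $\int\chi\,d\Delta=v\Delta_0-D(0)$. Because $\int\Pr(Y=0\mid Z=z)\Delta(dz)=D(0)$ and $\eta=o(\eps_n^*)$, in both designs
\begin{align}
\label{supp:equation:gap}
\Big|\int d(z)\,\Delta(dz)\Big|\geq c_4\eps_n^*.
\end{align}

\textit{Step 2: two distributions.} Let $\Lambda=EU/(1-U)$, where $E$ is standard exponential and $U$ is an independent uniform on $(0,1)$. A $\text{Poi}(\Lambda)$ variable equals $k$ with probability $\int_0^1(1-u)u^kdu=1/\{(k+1)(k+2)\}$. Let $\nu$ be the law of a $\text{Poi}(\Lambda/p)$ variable in (C), and the law of $\theta+\Lambda$ in (D). When $Z\sim\nu$,
\begin{align}
\label{supp:equation:base}
\Pr(Y=k)\geq c_5/\{(k+1)(k+2)\},\qquad k\geq0.
\end{align}
Define the probability measures
\[
\mu_\pm=\tfrac12\nu+\tfrac12\big[|\Delta|\pm\Delta+\{1-|\Delta|(\mathcal Z)\}\delta_0\big],\qquad\Pi_\pm=c_6\mu_\pm+(1-c_6)\{y\delta_0+(1-y)\delta_\dagger\}.
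\]
We take $c_6$ small enough that $c_6/(1-c_6)\leq\min\{-d(0),d(\dagger)\}$. We can then choose $y\in[0,1]$ so that $d$ has mean $0$ under $(\Pi_++\Pi_-)/2$. By \eqref{supp:equation:gap}, the mean of $d$ is at most $-2c\eps_n^*$ under one of $\Pi_\pm$ and at least $2c\eps_n^*$ under the other, for $c=c_4c_6/4$. Call these $\Pi_{\text{low}}$ and $\Pi_{\text{high}}$. We draw the $n$ block types independently from one of them.

\textit{Step 3: the data are indistinguishable.} Write $D(x)=\sum_kD_kx^k$. The probabilities of $Y=k$ under $\mu_+$ and $\mu_-$ differ by $D_k$, and their sum is at least the right side of \eqref{supp:equation:base}. The squared Hellinger distance between the two laws of $Y$ is thus at most
\[
c_5^{-1}\sum_k(k+1)(k+2)D_k^2\leq c_5^{-1}\Big(2D_0^2+6\sum_kk^2D_k^2\Big)\leq8\eta^2/c_5,
\]
where we used $|D_0|\leq\eta$ and Parseval's identity for $D'$. By convexity and data processing, the same bound holds for one block's data under $\Pi_\pm$. The total variation distance between the two laws of the full data is therefore at most $(8n\eta^2/c_5)^{1/2}=o(1)$.

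\textit{Step 4: conclusion.} Consider a valid procedure under $\Pi_{\text{high}}$. Condition on the repertoire, the data and the procedure's randomness. The generators are independent, and in each block $r_*$ has the largest possible probability of reporting a correct match. So if $\bar C$ is the conditional mean of $C_{r_*}$, then $R-V\leq\bar C+O_P(n^{1/2})$, uniformly over procedures.

Next, $(1-\alpha)R_{r_*}-\bar C$ is a sum of $n$ independent bounded terms, each with mean at least $2c\eps_n^*$. As $n^{1/2}\eps_n^*\to\infty$, with probability $1-o(1)$,
\[
R-V\leq(1-\alpha)R_{r_*}-c\eps_n^*n.
\]
Validity holds for each repertoire, and hence under the mixture, so $(1-\alpha)R\leq R-V$ with probability at least $1-\delta$. It follows that $R\leq R_{r_*}-c\eps_n^*n$ with probability at least $1-\delta-o(1)$.

This event depends only on the data and the procedure's randomness. By Step 3, it also has probability at least $1-\delta-o(1)$ under $\Pi_{\text{low}}$. Under $\Pi_{\text{low}}$, Hoeffding's inequality gives $V_{r_*}\leq\alpha R_{r_*}-c\eps_n^*n$ with probability $1-o(1)$. The two events thus hold together with probability at least $1-\delta-o(1)$ on average over repertoires, and so for some fixed repertoire. \qed

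\subsection{Proof of Theorem~\ref{theorem:oracle}}
(i) Let $w_b$ indicate that the procedure reports a match in block $b$, and let $\ell_b=\ell(O_b)$. Given the data and the procedure's randomness, the generators are independent, so $V\geq\sum_bw_b\ell_b-O_P(n^{1/2})$. Hence $\sum_bw_b(\ell_b-\alpha)\leq o_P(n)$. For each fixed $\lambda\geq0$,
\[
R\leq\sum_bI(\Targ_b\neq\emptyset)\max\{1-\lambda(\ell_b-\alpha),0\}+\lambda\sum_bw_b(\ell_b-\alpha).
\]
By the law of large numbers, $R/n\leq\E(I(\Targ_b\neq\emptyset)\max[1-\lambda\{\ell(O)-\alpha\},0])+o_P(1)$. This expectation is the Lagrange dual function of the problem defining $W_\alpha$. The choice $w=I\{\ell(O)<\alpha\}$ satisfies the constraint strictly, so by Slater's condition the infimum over $\lambda$ equals $W_\alpha$.

(ii) Append an independent uniform variable to each $X_g$, so that rules can randomize. Fix an increasing sequence of finite partitions that generates the Borel sets of the space of rule inputs. Consider the rules that assign an integer $k\geq0$ to each cell of one partition, and report the peptide with the $k$th largest Bayes factor. Ties are broken by label, and nothing is reported if there is no such peptide. These rules form a countable family, which we enumerate starting with the rule that never reports. Under any law, every rule agrees with some member of this family outside an event of arbitrarily small probability.

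Let $\Rules_n$ consist of the first $n$ rules. Use the weights of Lemma~\ref{lemma:weights}(iii) with $\rho=1/2$, $a=(\log n)/4$ and $\theta=(\log n)^{-1/2}$, so that $\|\phi\|\leq2n^{1/4}$ and $a\theta\to\infty$. The procedure maximizes $R_r$ over the $r\in\Rules_n$ with $\hat V_r\leq\alpha R_r$.

By \eqref{supp:equation:telescope}, the sum in \eqref{equation:beta} is at most $2/\psi(a\theta)$ in a block whose depths are all at least $\theta$, and at most $2$ in any block. Applying the proof of Lemma~\ref{lemma:identity} given the peptides and depths, we obtain
\[
\sup_rn^{-1}|\E(\hat V_r-V_r)|\leq2/\psi(a\theta)+2\Pr\Big(\min_{P\in\Rep_b}\theta_P<\theta\Big)\to0.
\]
Hoeffding's inequality and a union bound give $\max_{r\in\Rules_n}|\hat V_r-V_r|=o_P(n)$. The procedure therefore has $V\leq\alpha R+o_P(n)$, and (i) applies to it.

Fix $\zeta>0$. Mixing a nearly optimal $w$ with $I\{\ell(O)<\alpha\}$ gives a function $w$ with $\E w(O)>W_\alpha-\zeta$ and $\E[w(O)\{\ell(O)-\alpha\}]<0$. Consider the rule that reports the most probable peptide with probability $w(O)$. Approximating it gives a fixed rule $r$ in our family with $\E(R_r)/n>W_\alpha-\zeta$ and $\E(V_r-\alpha R_r)/n<0$. By the law of large numbers, $r$ passes the procedure's test with probability tending to one. Hence $R/n\geq W_\alpha-\zeta-o_P(1)$, and so $R/n\to W_\alpha$ in probability. Since $W_\alpha>0$, we also have $V/R\leq\alpha+o_P(1)$. \qed

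\end{document}
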